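\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Mortality and Healthcare with Competing Causes of Death:\\
Synchronization, Hidden Convexity, and Spillovers}
\author{Claude}
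\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Epstein-Zin agent consumes, invests in a Black-Scholes market, and divides healthcare
spending among several causes of death, each with its own Gompertz slope and its own loss of
wealth. We solve this problem for elasticity of intertemporal substitution $\psi>1$, risk
aversion $1/\psi<\gamma\ne1$, a positive Merton consumption rate, and concave sublinear
efficacy with unique static optimizers. Every optimal healthcare plan converges with age to
the solution of a static weakest-link problem. When each cause has its own treatment, this
limit cuts all slopes above an explicit level down to that level and leaves the others
unchanged. The level depends on preferences only through $\psi$, whereas $\gamma$ enters the
limiting shares of deaths. We also prove that the logarithm of the optimal consumption-wealth
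ratio is convex in the log-hazards if and only if an explicit inequality holds. Under this
inequality the Hamilton-Jacobi-Bellman (HJB) equation holds classically, the optimal strategy
is unique, and, with cause-specific treatments, lowering one hazard strictly lowers every
hazard at all later ages.
\end{abstract}

\textbf{MSC (2020):} 91G10, 93E20, 49K15.

\section{Introduction}\label{sec:intro}
The Gompertz law \cite{Gompertz} says that adult mortality grows exponentially. Mortality,
however, is a sum of hazards from different causes of death, and these need not grow at the
same rate. If their rates differ and nothing is done about it, the fastest cause eventually
accounts for all deaths. Several causes can persist under one Gompertz law only if their slopes
coincide.

Guasoni and Huang \cite{GH} made the Gompertz slope endogenous, by letting healthcare spending
reduce it through a concave efficacy function. Aurand and Huang \cite{AH} solved that model under
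Epstein-Zin preferences, which separate risk aversion $\gamma$ from the elasticity of
intertemporal substitution (EIS) $\psi$. Both papers have one hazard and one treatment, and both
rest on a scalar ordinary differential equation. Later work adds an irreversible decision to
start healthcare \cite{FZ}, still with one hazard. Recent results on infinite-horizon
Epstein-Zin problems \cite{HHJ,Shigeta,BL,Tai} have no controlled mortality.

In this paper we split the mortality process of \cite{AH} into its causes and ask: {\it what
does an agent who buys healthcare optimally die of?} There are $n$ causes. Cause $i$ has natural
slope $\beta_i>0$, and a death from it leaves the fraction $\zeta_i\in(0,1)$ of wealth to the
heirs. With discount rate $\delta>0$, interest rate $r$, excess return $\mu$ and volatility
$\sigma>0$, we work under the same restrictions as \cite[Theorem 4.1]{AH}.

\begin{assump}\label{A1}
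$\psi>1$, $\ 1/\psi<\gamma\ne1$, and
$k:=\delta\psi+(1-\psi)\big(r+\frac{\mu^2}{2\gamma\sigma^2}\big)>0$.
\end{assump}

Spending a vector $h$ of fractions of wealth on treatments lowers the $i$-th slope by $g_i(h)$.
The functions $g_i$ are concave and sublinear, with unique static optimizers
(Assumption~\ref{A2}). The answer has three parts.

First, optimal healthcare {\it synchronizes} the fastest causes of death. Every optimal plan
converges with age to the minimizer of
\[
(\psi-1)\times\text{total spending}\;+\;\max_i\,(\beta_i-g_i(h))^+ ;
\]
see Theorem~\ref{thm:limit}. If each cause has its own treatment, with a smooth efficacy of Inada
type (Assumption~\ref{A3}), the $i$-th slope converges to $\min\{\beta_i,b\}$ for an explicit
level $b\ge0$. Every cause with $\beta_i>b$ keeps a positive share of deaths, and the other shares
vanish (Theorem~\ref{thm:sync}). Equal slopes therefore arise on an open set of parameters. The
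two preference parameters have different roles: $\psi$ determines $b$ and the causes that
persist, while $\gamma$ only redistributes deaths among those causes
(Corollary~\ref{cor:statics}).

Second, the problem has a {\it hidden convexity}. Since healthcare acts on the discount factor,
the usual concavity arguments are unavailable. Nevertheless, the logarithm of the optimal
consumption-wealth ratio is convex in the log-hazards if and only if
\begin{equation}\label{C}
\sup_h\{g_i(h)-(\psi-1)|h|\}\le\beta_i+k\qquad\text{for all }i,
\end{equation}
where $|h|$ is total spending. Under \eqref{C}, the $n$-dimensional first-order HJB equation holds
classically and the optimal strategy is unique (Theorem~\ref{thm:convex}). Even for $n=1$,
\eqref{C} is weaker than the bound on efficacy imposed in \cite{GH,AH}.

Third, there are {\it spillovers at every age}. Under Assumption~\ref{A3} and \eqref{C}, a fall in
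one hazard raises current spending on every other cause, and strictly lowers all hazards from then
on (Theorem~\ref{thm:spill}). The causes do not interact biologically here, so this effect is
entirely behavioral.

The economic ideas behind the first and third parts have a history. Williams \cite{Williams} and
Maynard Smith \cite{MS} argued that natural selection should make different organ systems
deteriorate together. Dow, Philipson and Sala-i-Martin \cite{DPS} argued that health investments
tend to equalize competing risks, and that an intervention against one disease spills over to
others; see also Chang \cite{Chang}. To our knowledge, these works do not treat the optimal control
of hazard growth over a lifetime. In our model it is the slopes that become equal. The levels of
the hazards in general do not, and slow causes drop out.

The proofs do not use the Perron construction of \cite{GH}. We reduce the problem, path by path,
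to a deterministic one with endogenous discounting, which requires no smoothness of the value
function. Convergence follows from a Lyapunov function modeled on the relative entropy of
replicator dynamics \cite{HS}. For convexity, we compare two agents at equal values of their
accumulated consumption-wealth ratios, instead of at equal ages. This clock is a relative of
Uzawa's change of time \cite{Uzawa}, and matching two such clocks is the monotone transport
familiar from displacement convexity \cite{McCann}. It leads to an exact identity,
\eqref{identity} below, whose terms are all nonnegative under \eqref{C}.

The paper proceeds as follows. Section~\ref{sec:EZ} defines utility with several causes of death.
Section~\ref{sec:PF} states the control problem and a verification theorem.
Section~\ref{sec:results} contains the main results, and Section~\ref{sec:example} an explicit
example. The longer proofs are in Appendix~\ref{sec:proofs}.

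\section{Epstein-Zin Preferences with Competing Causes of Death}\label{sec:EZ}
Let $B$ be a Brownian motion with augmented natural filtration $\mathbb F$. We write $|\cdot|$ for
the $\ell^1$-norm, $e_1,\dots,e_n$ for the unit vectors, and $\cO:=(0,\infty)^n$. Inequalities,
logarithms and exponentials of vectors are taken componentwise. Set
\[
\alpha:=\psi-1,\qquad \theta:=\frac{1-\gamma}{1-1/\psi}<1,\qquad
\kappa_i:=\alpha\,\frac{1-\zeta_i^{1-\gamma}}{1-\gamma}>0,\qquad S(m):=\sum_{i=1}^n\kappa_im_i .
\]
There are $d$ treatments. Given a progressively measurable, locally integrable process $h$ with
values in $\R^d_+$, the hazards follow
\begin{equation}\label{M}
dM^i_t=(\beta_i-g_i(h_t))M^i_t\,dt,\qquad M_0=m\in\cO .
\end{equation}
Assumption~\ref{A1} and the following one are in force throughout.

\begin{assump}\label{A2}
The map $g:\R^d_+\to\R^n_+$ is continuous and has concave components, $g(0)=0$, and
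$g(h)/|h|\to0$ as $|h|\to\infty$. For each $p\in\R^n_+$, the function
\[
\cL(p,h):=\alpha|h|+p\cdot(\beta-g(h))
\]
has a unique minimizer $\hat h(p)$ over $h\in\R^d_+$.
\end{assump}

The last requirement holds, for instance, if each $g_i$ is strictly concave in the variables on
which it depends. One treatment may act on several causes.

Let $Z_1,\dots,Z_n$ be standard exponential variables, independent of each other and of $B$. The
agent dies at the first time $\tau$ at which $\int_0^\tau M^i_tdt\ge Z_i$ for some $i$, and this
$i$ is the cause of death. As in \cite{AH}, utility is then multiplied by $\zeta_i^{1-\gamma}$.
Given $B$, death at time $t$ from cause $i$ has density $M^i_t\exp(-\int_0^t|M_s|ds)$. Integrating
against this density, as in \cite[Proposition 2.1]{AH}, leads to the equation for the utility
before death,
\begin{equation}\label{BSDE}
dV_t=-F(c_t,M_t,V_t)\,dt+d\mathscr M_t,
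\end{equation}
which we take as our starting point. Here $c\ge0$ is consumption, $\mathscr M$ is a local
martingale, and $F$ is the Epstein-Zin aggregator minus $\sum_i(1-\zeta_i^{1-\gamma})m_iv$.
Explicitly, for $(1-\gamma)v>0$,
\begin{equation}\label{F}
F(c,m,v)=\theta\Big(\nu(c,v)-\delta-\frac{S(m)}{\psi}\Big)v,\qquad
\nu(c,v):=\delta c^{1-1/\psi}\big((1-\gamma)v\big)^{-1/\theta}.
\end{equation}

Equation \eqref{BSDE} has no terminal condition, so a selection rule is needed. We use the smallest
supersolution value, an idea taken from \cite{DHK}; see \cite{HHJ,Shigeta} for related treatments
of Epstein-Zin utility.

\begin{definition}\label{def:U}
A supersolution for $(c,h)$ is a continuous adapted process $V$ with $(1-\gamma)V>0$ such that
$\E[\sup_{s\le t}|V_s|]<\infty$ and $\int_0^t|F(c_s,M_s,V_s)|ds<\infty$ a.s.\ for all $t$, and
$V+\int_0^\cdot F(c_s,M_s,V_s)ds$ is a local supermartingale. It is a solution if this process is
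a local martingale. The utility of $(c,h)$ is
\[
U(c,h):=\inf\{V_0:\ V\text{ is a supersolution for }(c,h)\}.
\]
\end{definition}

\begin{proposition}\label{prop:min}
If $V$ is a solution for $(c,h)$ and $\nu(c_t,V_t)\ge\eps$ holds $d\P\times dt$-a.e.\ for a
constant $\eps>0$, then $U(c,h)=V_0$.
\end{proposition}

\begin{proof}
See Section~\ref{pf:min}.
\end{proof}

\begin{remark}
For $n=d=1$, the inequality required of utility processes in \cite[Definition 2.3]{AH} reads
$\nu(c_t,V_t)\ge k+S(M_t)$. Hence $U$ agrees with the utility of \cite{AH} on the strategies
permitted there. We do not need the infimum to be attained in general. It will be attained, by a
solution, for every optimal strategy.
\end{remark}

\section{Problem Formulation}\label{sec:PF}
If the agent holds the fraction $\pi_t$ of wealth in the risky asset, wealth follows
\[
dX_t=\big((r+\mu\pi_t-|h_t|)X_t-c_t\big)dt+\sigma\pi_tX_t\,dB_t,\qquad X_0=x>0 .
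\]

\begin{definition}
A progressively measurable strategy $(c,\pi,h)$ with $c\ge0$ and $h\ge0$ is permissible if, for
all $t$, we have $\int_0^t(c_s+\pi_s^2+|h_s|)ds<\infty$ and $\inf_{s\le t}X_s>0$ a.s., and
$\E[\sup_{s\le t}X_s^{1-\gamma}]<\infty$. The value function $v(x,m)$ is the supremum of $U(c,h)$
over permissible strategies.
\end{definition}

No transversality condition is imposed.

\subsection{A Static Problem}
Let $H(p):=\cL(p,\hat h(p))$, a concave function on $\R^n_+$. By sublinearity $\hat h$ is locally
bounded, and by uniqueness it is then continuous. Since
\[
(p'-p)\cdot\big(\beta-g(\hat h(p'))\big)\le H(p')-H(p)\le(p'-p)\cdot\big(\beta-g(\hat h(p))\big),
\]
$H$ is $C^1$ up to the boundary, with $\nabla H(p)=\beta-g(\hat h(p))$. Define
\[
\Sigma:=\{p\in\R^n_+:|p|\le1\},\qquad \ub:=\max_\Sigma H .
\]

\begin{lemma}\label{lem:static}
The weakest-link problem
\begin{equation}\label{weakest}
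\min_{h\in\R^d_+}\Big\{\alpha|h|+\max_i(\beta_i-g_i(h))^+\Big\}
\end{equation}
has a unique solution $h^\infty$, and its value is $\ub>0$. Put $b_i:=\beta_i-g_i(h^\infty)$ and
$b:=\max_ib_i$. Then $b\ge0$, and every maximizer $p^*$ of $H$ on $\Sigma$ satisfies
\begin{equation}\label{KKT}
\hat h(p^*)=h^\infty,\qquad b_i=b\ \text{ if }p^*_i>0,\qquad |p^*|=1\ \text{ if }b>0 .
\end{equation}
\end{lemma}

\begin{proof}
The objective in \eqref{weakest} equals $\max_{p\in\Sigma}\cL(p,h)$. It is at least
$\cL(p^*,h)\ge\ub$, and the last inequality is strict unless $h=\hat h(p^*)$. The first-order
condition for $p^*$ says that $p^*$ maximizes $p\cdot\nabla H(p^*)$ on $\Sigma$, so the objective
equals $\ub$ at $\hat h(p^*)$. It is positive everywhere, because $\beta_i>0$. The same
first-order condition gives the rest of \eqref{KKT}. Finally, $b<0$ would force $p^*=0$, hence
$h^\infty=0$ and $b_i=\beta_i>0$.
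\end{proof}

\subsection{Reduction to a Deterministic Problem}
Let $\cH$ be the set of locally integrable functions $h:\R_+\to\R^d_+$, which we call {\it plans}.
With $M$ as in \eqref{M}, set
\begin{equation}\label{J}
S_t:=S(M_t),\quad L_t:=k+S_t+\alpha|h_t|,\quad D_t:=e^{-\int_0^tL_sds},\quad
J(m,h):=\int_0^\infty D_t\,dt,
\end{equation}
and define $u:\cO\to[k,\infty)$ by
\[
\frac1{u(m)}:=\sup_{h\in\cH}J(m,h).
\]
A maximizer is an {\it optimal plan} from $m$. Let $\fs(m):=(\kappa_im_i/S(m))_{i\le n}$ be the
vector of loss-weighted shares of the causes.

\begin{proposition}\label{prop:det}
An optimal plan exists from every $m\in\cO$, and every optimal plan has a bounded continuous
version. The function $u$ is continuous, and there is $C>0$ such that for all $m\in\cO$,
\begin{equation}\label{ubounds}
u(m)\le k+S(m)+\ub,\qquad \big|u(m)-k-S(m)-H(\fs(m))\big|\le C/S(m).
\end{equation}
\end{proposition}

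\begin{proof}
See Section~\ref{pf:det}.
\end{proof}

We always use the continuous version of an optimal plan.

\begin{theorem}\label{thm:ver}
For all $x>0$ and $m\in\cO$,
\begin{equation}\label{value}
v(x,m)=\delta^\theta\frac{x^{1-\gamma}}{1-\gamma}\,u(m)^{-\theta/\psi}.
\end{equation}
A permissible strategy is optimal if and only if almost every path of $h$ is an optimal plan from
$m$ and, $d\P\times dt$-a.e.,
\begin{equation}\label{cpi}
c_t=u(M_t)X_t,\qquad \pi_t=\frac{\mu}{\gamma\sigma^2}.
\end{equation}
In this case $v(X_t,M_t)$ is a solution of \eqref{BSDE}. Every optimal plan defines a permissible
strategy through \eqref{cpi}.
\end{theorem}

\begin{proof}
See Section~\ref{pf:ver}.
\end{proof}

\section{The Main Results}\label{sec:results}
By Theorem~\ref{thm:ver}, it suffices to study optimal plans. We begin with general treatments and
then turn to cause-specific ones.

\subsection{The Old-Age Limit}

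\begin{theorem}\label{thm:limit}
Let $h$ be any optimal plan from $m\in\cO$.
\begin{itemize}
\item[(i)] As $t\to\infty$,
\[
h_t\to h^\infty,\qquad \frac{d}{dt}\log M^i_t\to b_i,\qquad u(M_t)-k-S_t\to\ub .
\]
\item[(ii)] Suppose that $H$ has a unique maximizer $p^*$ on $\Sigma$. Then $p^*\ne0$ and
\begin{equation}\label{shares}
\frac{\kappa_iM^i_t}{u(M_t)}\to p^*_i,\qquad
\frac{M^i_t}{|M_t|}\to\frac{p^*_i/\kappa_i}{\sum_jp^*_j/\kappa_j},\qquad
u(M_t)\to\frac{k+\ub}{1-|p^*|}\in(0,\infty].
\end{equation}
If also $b>0$, then, with $0\log0:=0$,
\begin{equation}\label{sumrule}
\int_0^\infty\Big\{\big[k+S_t+\ub-u(M_t)\big]+\big[\cL(p^*,h_t)-\ub\big]\Big\}dt
=\sum_{i=1}^np^*_i\log\frac{p^*_i\,u(m)}{\kappa_im_i},
\end{equation}
and both brackets are nonnegative.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{pf:limit}.
\end{proof}

The ratio $M^i_t/|M_t|$ is the probability that a death at age $t$ is due to cause $i$. The second
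bracket in \eqref{sumrule} vanishes only when $h_t=h^\infty$. So \eqref{sumrule} bounds the
departure from the static rule, accumulated over all ages, by an entropy of the initial hazards.

\subsection{Hidden Convexity}
Note that \eqref{C} can be written as $k+H(e_i)\ge0$ for all $i$.

\begin{theorem}\label{thm:convex}
The function $y\mapsto\log u(e^y)$ is convex on $\R^n$ if and only if \eqref{C} holds. In that
case it is strictly convex, and the following hold.
\begin{itemize}
\item[(i)] $u\in C^1(\cO)$. The elasticities $P_i(m):=m_i\partial_iu(m)/u(m)$ are positive,
$|P(m)|<1$, and $u$ solves the reduced HJB equation
\begin{equation}\label{HJB}
u(m)=k+S(m)+H(P(m)),\qquad m\in\cO .
\end{equation}
\item[(ii)] The optimal plan from $m$ is unique. It is $h_t=\hat h(P(M_t))$, where $M$ is the
unique solution on $\R_+$ of
\begin{equation}\label{loop}
\frac d{dt}\log M_t=\nabla H(P(M_t)),\qquad M_0=m.
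\end{equation}
\item[(iii)] Along this plan, $u(M_t)-k-S_t$ is nondecreasing in $t$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{pf:convex}.
\end{proof}

\begin{remark}
For $n=d=1$, \eqref{HJB} multiplied by $u$ is the differential equation of \cite{AH}. The
condition $g((g')^{-1}(\alpha))<\beta$ in \cite[Assumption 2]{AH} implies $H(1)>0$, hence
\eqref{C}.
\end{remark}

\begin{remark}
Under \eqref{C}, $P$ is the gradient of a convex function of $\log m$. Thus \eqref{loop} is a
mirror ascent \cite{NY} for $H$ on $\Sigma$, in which the value function supplies the mirror map.
When \eqref{sumrule} also holds, part (iii) shows that its first bracket at age $t$ is at most
$1/t$ times its right-hand side.
\end{remark}

We do not know whether optimal plans remain unique when \eqref{C} fails.
Theorems~\ref{thm:ver}, \ref{thm:limit} and \ref{thm:sync} do not use \eqref{C}.

\subsection{Cause-Specific Treatments}

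\begin{assump}\label{A3}
$d=n$, and $g_i$ is a function of $h^i$ alone. It is $C^2$ on $(0,\infty)$, with $g_i'>0$,
$g_i''<0$, $g_i'(0+)=\infty$ and $g_i'(\infty)=0$.
\end{assump}

Put $I_i:=(g_i')^{-1}$, with $I_i(\infty):=0$. Then $\hat h_i(p)=I_i(\alpha/p_i)$, and
\[
\partial_iH(p)=\rho_i(p_i):=\beta_i-g_i(I_i(\alpha/p_i)).
\]
The function $\rho_i$ decreases from $\beta_i$ to $\beta_i-g_i(\infty)$, and has a continuous
negative derivative on $(0,\infty)$. In particular $H$ is strictly concave, so $p^*$ is unique.
The inverse of $\rho_i$ is
\[
q_i(\ell):=\frac{\psi-1}{g_i'\big(g_i^{-1}(\beta_i-\ell)\big)},
\]
which we extend by $0$ for $\ell\ge\beta_i$ and by $\infty$ for $\ell\le\beta_i-g_i(\infty)$. Let
$q:=\sum_iq_i$.

\begin{theorem}\label{thm:sync}
Under Assumption~\ref{A3},
\begin{equation}\label{level}
b=\min\{\ell\ge0:q(\ell)\le1\},\qquad p^*_i=q_i(b).
\end{equation}
Let $\cA:=\{i:\beta_i>b\}$. Every optimal plan has the following properties.
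\begin{itemize}
\item[(i)] $h^i_t\to g_i^{-1}((\beta_i-b)^+)$ and $\frac d{dt}\log M^i_t\to\min\{\beta_i,b\}$. The
limiting share of deaths in \eqref{shares} is positive if and only if $i\in\cA$.
\item[(ii)] If $q(0)>1$, then $b>0$. If moreover no $\beta_i$ equals $b$, there are $A,\eps>0$
such that
\begin{equation}\label{gompertz}
M^i_t=Ae^{bt}\Big(\frac{q_i(b)}{\kappa_i}+O(e^{-\eps t})\Big),\qquad i=1,\dots,n .
\end{equation}
\item[(iii)] If $q(0)<1$, then $\kappa_iM^i_t\to q_i(0)(k+\ub)/(1-q(0))$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{pf:sync}.
\end{proof}

Order the causes so that $\beta_1\ge\beta_2\ge\cdots$. By \eqref{level}, at least two of them
persist exactly when $q(\beta_2)<1$, that is, when
\[
\beta_1-\beta_2<g_1(I_1(\psi-1)).
\]
Without healthcare, this would require $\beta_1=\beta_2$.

The criterion $q(0)>1$ for exponential growth adds up over causes. For $n=1$ it is the condition
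$g(I(\psi-1))<\beta$ of \cite{AH}. For $n$ identical causes,
$b=(\beta-g(I(n(\psi-1))))^+$, which tends to $\beta$ as $n\to\infty$. Thus an agent who would
halt any single cause, if it were the only one, halts none when there are many. Part (iii) is the
opposite regime, in which aging stops; compare the steady states of \cite{DS} in a model of health
deficits.

\begin{corollary}\label{cor:statics}
Suppose that Assumption~\ref{A3} holds and $b>0$. Let the parameters vary within
Assumption~\ref{A1}.
\begin{itemize}
\item[(i)] $b$, $\cA$ and $h^\infty$ do not depend on $\gamma$, $\delta$, the $\zeta_i$, or the
market. The slope $b$ is strictly increasing in $\psi$.
\item[(ii)] If $i,j\in\cA$ and $\zeta_i<\zeta_j$, then $\lim_{t\to\infty}M^i_t/M^j_t$ is strictly
decreasing in $\gamma$.
\item[(iii)] Let $n\ge2$. Deleting a cause in $\cA$ from the model strictly lowers $b$. Deleting
any other cause leaves $b$ unchanged.
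\end{itemize}
\end{corollary}

\begin{proof}
The function $q/(\psi-1)$ depends only on $\beta$ and $g$. It is continuous and strictly
decreasing where it is positive and finite, and $q(b)=1$. Parts (i) and (iii) now follow from
\eqref{level}. The limit in (ii) is $p_i^*\kappa_j/(p_j^*\kappa_i)$. With $l_i:=-\log\zeta_i$ we
have $\kappa_i=\alpha\int_0^{l_i}e^{(\gamma-1)z}dz$. So $\partial_\gamma\log\kappa_i$ is the mean
of the density proportional to $e^{(\gamma-1)z}$ on $[0,l_i]$, and this mean is strictly
increasing in $l_i$.
\end{proof}

In the limit, a more risk-averse agent ages at the same rate, but is less likely to die of the
costly causes. Our last result concerns finite ages.

\begin{theorem}\label{thm:spill}
Suppose that Assumption~\ref{A3} and \eqref{C} hold.
\begin{itemize}
\item[(i)] Optimal spending $I_i(\alpha/P_i(m))$ on cause $i$ is strictly increasing in $m_i$ and
strictly decreasing in $m_j$ for each $j\ne i$.
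\item[(ii)] Let $M$ and $\widetilde M$ be the optimal hazards from $m$ and $\tilde m$. If
$m\le\tilde m$ and $m\ne\tilde m$, then $M^i_t<\widetilde M^i_t$ for all $i$ and all $t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{pf:spill}.
\end{proof}

\section{An Explicit Example}\label{sec:example}
Take $\psi=1.5$ and four causes, with $\beta=(13\%,10\%,9\%,6\%)$ and $g_i(h)=\sqrt{0.08\,h^i}$.
The left side of \eqref{C} is $4\%$, so \eqref{C} holds. Here $q_i(\ell)=(\beta_i-\ell)^+/0.08$,
and \eqref{level} gives
\[
b=8\%,\qquad p^*=\big(\tfrac58,\tfrac14,\tfrac18,0\big),\qquad
h^\infty=(3.125\%,\,0.5\%,\,0.125\%,\,0).
\]
The first three hazards end up growing at $8\%$, and spending on the fourth dies out. If the
second cause is eradicated, the first and third end up growing at $7\%$, although their treatments
have not improved.

Now let $\zeta_1=\frac14$ and $\zeta_2=\zeta_3=\zeta_4=\frac12$, with $\delta$ and the market such
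that $k>0$. The limiting shares of deaths are
\[
\big(\tfrac5{14},\tfrac6{14},\tfrac3{14},0\big)\ \text{ for }\gamma=2,\qquad
\big(\tfrac14,\tfrac12,\tfrac14,0\big)\ \text{ for }\gamma=3 .
\]
Without healthcare they would be $(1,0,0,0)$. These numbers are illustrative, and they are limits
as $t\to\infty$. How closely such limits are approached within a human lifespan is a question of
calibration, which we do not address.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:min}}\label{pf:min}
Write $\nu_t:=\nu(c_t,V_t)$, and set
\[
\Gamma_t:=\exp\int_0^tF_v(c_s,M_s,V_s)\,ds,\qquad\text{where}\quad
F_v=(\theta-1)\nu-\theta(\delta+S/\psi).
\]
Since $\theta<1$ and $M^i_t\le m_ie^{\beta_it}$, the process $\Gamma$ is bounded on bounded time
intervals. The process $A:=\Gamma|V|$ has drift $-\nu A$. Hence $e^{\eps t}A_t$ is a
supermartingale, and $a_t:=\E[A_t]\le a_0e^{-\eps t}$.

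Let $\overline V$ be a supersolution. Put $R:=\overline V/V>0$, $\Delta:=\Gamma(V-\overline V)$,
$\vartheta:=1-1/\theta$, and
\[
\chi(R):=|\theta|\big(R^\vartheta-1-\vartheta(R-1)\big).
\]
We have $\vartheta<0$ if $\gamma<1$, and $\vartheta>1$ if $\gamma>1$. In both cases $\chi$ is
convex and nonnegative, with $\chi(1)=0$. As $\theta V>0$, \eqref{F} gives
\[
F(c,M,\overline V)-F(c,M,V)-F_v(c,M,V)(\overline V-V)=\nu|V|\chi(R).
\]
So $\Delta-\int_0^\cdot\nu A\chi(R)\,ds$ is a local submartingale. Since
$\E[\sup_{s\le t}|\Delta_s|]<\infty$, localization shows that $z_t:=\E[\Delta_t]$ is finite and
\begin{equation}\label{z}
z_t\ge z_0+\eps\int_0^t\E[A_s\chi(R_s)]\,ds .
\end{equation}
We must show that $z_0\le0$. If $\gamma<1$, then $z_0\le z_t\le a_t\to0$.

If $\gamma>1$, then $\Delta=A(R-1)$. Suppose $z_0>0$. Jensen's inequality, followed by
$a_s\le a_0$ and the convexity of $\chi$, gives
\[
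\E[A_s\chi(R_s)]\ge a_s\chi(1+z_s/a_s)\ge a_0\chi(1+z_s/a_0).
\]
The right side $y_t$ of \eqref{z} therefore satisfies $\dot y\ge\eps a_0\chi(1+y/a_0)$, with
$y_0>0$. Since $\vartheta>1$, it explodes in finite time. This contradicts $y_t\le z_t<\infty$.
\qed

\subsection{Derivation of Proposition~\ref{prop:det}}\label{pf:det}

\begin{lemma}\label{lem:bounds}
There is $\eps_0>0$ such that $\eps_0S(m)\le u(m)\le k+S(m)+\ub$ on $\cO$. Under \eqref{C}, every
plan satisfies $J(m,h)<1/S(m)$.
\end{lemma}

\begin{proof}
For the constant plan $h^\infty$ we have
$D_t\ge\overline D_t:=\exp\big(-(k+\alpha|h^\infty|)t-S_0\int_0^te^{bs}ds\big)$. Since
$\ub=\alpha|h^\infty|+b$ and $b\ge0$,
\[
-\frac d{dt}\big(e^{-bt}\overline D_t\big)=\big((k+\ub)e^{-bt}+S_0\big)\overline D_t
\le(k+\ub+S_0)D_t .
\]
Integration gives the upper bound.

Let $\eta:=k+\min_iH(e_i)$. For any plan, $k+\alpha|h_t|+\beta_i-g_i(h_t)\ge\eta$ for all $i$.
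Therefore
\begin{equation}\label{SD}
S_0D_t\le e^{-\eta t}S_t\,e^{-\int_0^tS_sds}.
\end{equation}
Thus $S_0\int_0^1D_tdt\le e^{|\eta|}$. Since $D_{t+1}\le e^{-k}D_t$, we may take
$\eps_0=(1-e^{-k})e^{-|\eta|}$.

Under \eqref{C}, $\eta\ge0$, so $S_0J(m,h)\le\int_0^\infty S_te^{-\int_0^tS_sds}dt\le1$. Equality
in the first step forces $S_t=S_0\exp(-\int_0^t(k+\alpha|h_s|)ds)$. Then
$\int_0^\infty S_tdt<\infty$, and the second step is strict.
\end{proof}

With any plan we associate $\rho_t:=\beta-g(h_t)$ and
\[
G_t:=\int_t^\infty D_sds,\qquad u_t:=\frac{D_t}{G_t},\qquad w^i_t:=\frac{\kappa_iM^i_t}{u_t},
\qquad p^i_t:=\frac1{G_t}\int_t^\infty G_s\kappa_iM^i_s\,ds>0 .
\]
Then $u_t=1/J(M_t,h_{t+\cdot})\ge u(M_t)\ge k$, so $|w_t|\le1/\eps_0$. If the plan is optimal, so
are its tails, and $u_t=u(M_t)$. As $G_s/G_t=\exp(-\int_t^su)$, we have
\begin{equation}\label{average}
p_t=\int_t^\infty u_se^{-\int_t^su}\,w_s\,ds .
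\end{equation}
So $p_t$ is an average of future values of $w$, and $|p_t|\le1/\eps_0$. Differentiation gives
\begin{equation}\label{odes}
\dot u_t=u_t(u_t-L_t),\qquad \dot p_t=u_t(p_t-w_t).
\end{equation}
Fix $N_0>0$ such that $\hat h(p)\in[0,N_0]^d$ whenever $|p|\le1/\eps_0$.

\begin{lemma}\label{lem:FOC}
An optimal plan exists, and every optimal plan satisfies $h_t=\hat h(p_t)$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
For $N\in[N_0,\infty]$, let $\cH_N$ consist of the plans whose components are at most $N$. Suppose
that $h$ maximizes $J(m,\cdot)$ on $\cH_N$. Take a constant $a\in\cH_N$ and a bounded Borel set
$E\subset\R_+$, and put
\[
h^\eps:=h+\eps\ind_E(a-h),\qquad \xi^i_t:=\int_0^t\ind_E(s)\big(g_i(a)-g_i(h_s)\big)ds,
\qquad 0<\eps<1 .
\]
The functions $\xi^i$ are bounded. By concavity, the $i$-th hazard under $h^\eps$ is at most
$M^i_te^{-\eps\xi^i_t}$. Using $e^z\ge1+z$ and Fubini's theorem,
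\[
0\ge J(m,h^\eps)-J(m,h)\ge\int_0^\infty G_s\Big[\sum_i\kappa_iM^i_s\big(1-e^{-\eps\xi^i_s}\big)
-\eps\alpha\ind_E(s)(|a|-|h_s|)\Big]ds .
\]
As $\int_0^\infty G_sS_sds=G_0|p_0|<\infty$, we may divide by $\eps$ and let $\eps\downarrow0$.
Another use of Fubini's theorem gives $\int_EG_t[\cL(p_t,h_t)-\cL(p_t,a)]dt\le0$. Let $E$ vary,
and let $a$ run through a countable dense set. Since $N\ge N_0$, we obtain $h_t=\hat h(p_t)$ a.e.
In particular $h\in\cH_{N_0}$.

For $N<\infty$ a maximizer on $\cH_N$ exists. Indeed, a maximizing sequence $h^j$ has a subsequence
along which $(h^j,g(h^j))$ converges weak$^*$ in $L^\infty$, say to $(h,\tilde g)$. The hypograph
of $g$ is closed and convex, so $\tilde g\le g(h)$ a.e. Dominated convergence then gives
$\lim_jJ(m,h^j)\le J(m,h)$.

Thus the maximum over $\cH_N$ is the same for all finite $N\ge N_0$. For any plan $h$, dominated
convergence gives $J(m,h\ind_{\{|h|\le N\}})\to J(m,h)$ as $N\to\infty$. So a maximizer on
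$\cH_{N_0}$ is optimal.
\end{proof}

\begin{lemma}\label{lem:ham}
Along every optimal plan,
\begin{equation}\label{ham}
u_t=k+S_t+H(p_t),\qquad \dot u_t=u_t\,p_t\cdot\rho_t,\qquad
\dot w^i_t=w^i_t(\rho^i_t-p_t\cdot\rho_t).
\end{equation}
Moreover, for a constant $C$ that depends neither on $m$ nor on the plan,
\begin{equation}\label{close}
|p_t-w_t|\le\frac C{u_t}\sup_{s\ge t}|\dot w_s|,\qquad |\dot p_t|\le C,\qquad
|p_t-\fs(M_t)|\le\frac C{S_t}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:FOC}, $\rho_t=\nabla H(p_t)$ and $H(p_t)=\alpha|h_t|+p_t\cdot\rho_t$. Let
$Q_t:=u_t-k-S_t-H(p_t)$. From \eqref{odes},
\[
\dot Q=u(Q+p\cdot\rho)-u\,w\cdot\rho-u(p-w)\cdot\rho=uQ .
\]
Hence $G_tQ_t$ is constant. Since $|Q_t|\le Cu_t$ and $G_tu_t=D_t\to0$, we get $Q\equiv0$. This
proves \eqref{ham}.

The functions $p$, $w$, $\rho$ are uniformly bounded, and therefore so are $\dot w$ and
$\dot u/u$. Integration by parts in \eqref{average} gives
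$p_t-w_t=\int_t^\infty e^{-\int_t^su}\dot w_s\,ds$. Since $u\ge k$, and $u_s\ge e^{-C}u_t$ on
$[t,t+1]$,
\[
\int_t^\infty e^{-\int_t^su}ds\le\frac1{1-e^{-k}}\int_t^{t+1}e^{-\int_t^su}ds
\le\frac{e^C}{(1-e^{-k})u_t}.
\]
This yields the first bound in \eqref{close}, and the second follows from \eqref{odes}. For the
third, use $|w_t-\fs(M_t)|=|k+H(p_t)|/u_t$ and $u_t\ge\eps_0S_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Lemma~\ref{lem:FOC} gives existence and the continuous version $\hat h(p_t)$. The bounds
\eqref{ubounds} follow from Lemma~\ref{lem:bounds} and from Lemma~\ref{lem:ham} at $t=0$, since $H$
is Lipschitz on bounded sets.

Let $h$ be optimal from $m$, and let $\tilde m\in\cO$. Then $J(\tilde m,h)/J(m,h)$ is the mean of
$\exp\big(-\sum_i(\tilde m_i/m_i-1)\int_0^t\kappa_iM^i_sds\big)$ under the density $D_t/G_0$. By
Jensen's inequality and Fubini's theorem,
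\begin{equation}\label{upper}
\log u(\tilde m)\le\log u(m)+\sum_ip^i_0\Big(\frac{\tilde m_i}{m_i}-1\Big).
\end{equation}
Since $|p_0|\le1/\eps_0$ and the two points can be exchanged, $u$ is continuous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ver}}\label{pf:ver}
Fix a permissible strategy, and define $L$ and $D$ path by path as in \eqref{J}. In this proof $u$
stands for $u(M_t)$. Concatenation of plans shows that the continuous adapted process
\[
Y_t:=\int_0^tD_sds+\frac{D_t}{u(M_t)}
\]
is nonincreasing. It runs from $1/u(m)$ to $J(m,h)$, so it is constant exactly on the paths where
$h$ is an optimal plan. Also, $u(M_t)$ has finite variation, with
\[
-d\log u(M_t)=(L_t-u)\,dt+\frac u{D_t}\,dY_t .
\]

Let $W_t$ be the right side of \eqref{value} at $(X_t,M_t)$. By \eqref{ubounds}, $u(M_t)$ lies
between two positive constants on each bounded time interval. Hence
$\E[\sup_{s\le t}|W_s|]<\infty$. Moreover,
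$\nu_t:=\nu(c_t,W_t)=(c_t/X_t)^{1-1/\psi}u^{1/\psi}$ is locally integrable. It\^o's formula and the
definition of $k$ give
\[
dW_t+F(c_t,M_t,W_t)\,dt=(1-\gamma)W_t\,(\sigma\pi_t\,dB_t-dK_t),
\]
where $K_0=0$ and
\[
dK_t=\Big[\frac{\gamma\sigma^2}2\Big(\pi_t-\frac\mu{\gamma\sigma^2}\Big)^2
+\frac{\alpha c_t/X_t+u-\psi\nu_t}{\alpha}\Big]dt-\frac{u}{\alpha D_t}\,dY_t .
\]
By the weighted AM-GM inequality, $\psi\nu_t\le\alpha c_t/X_t+u$, with equality only if
$c_t=uX_t$. So $K$ is nondecreasing, $W$ is a supersolution, and $U(c,h)\le W_0$.

The conditions in the theorem are equivalent to $K\equiv0$. In that case $W$ is a solution with
$\nu_t=u\ge k$, and Proposition~\ref{prop:min} gives $U(c,h)=W_0$. For a deterministic optimal
plan, \eqref{cpi} makes $X$ a geometric Brownian motion with deterministic, locally bounded
coefficients. This strategy is permissible, which proves \eqref{value}.

Finally, suppose that $\P(K_T>0)>0$ for some $T$. Put
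$\widetilde K:=\int_0^\cdot(1-\gamma)W\,dK$. Choose a stopping time $T'\le T$ such that
$\P(\widetilde K_{T'}>0)>0$ and $1/|W|$, $\widetilde K$ and $\int_0^\cdot\nu\,ds$ are bounded on
$[0,T']$. For $t\le T$ and $|v-W_t|\le|W_t|/2$, we have
$|F_v(c_t,M_t,v)|\le\lambda_t:=C(1+\nu_t)$. Define
\[
Q_t:=\E\Big[\int_{t\wedge T'}^{T'}\exp\Big(-\int_{t\wedge T'}^s\lambda\Big)d\widetilde K_s
\ \Big|\ \mathcal F_t\Big].
\]
This process is bounded and nonnegative, vanishes after $T'$, and has $Q_0>0$. Up to a local
martingale, $dQ=\lambda Q\,dt-\ind_{[0,T']}d\widetilde K$. For small $\eps\in(0,1)$, the process
$\overline V:=W-\eps Q$ thus satisfies, again up to a local martingale,
\[
d\overline V+F(c,M,\overline V)\,dt
=-\big(1-\eps\ind_{[0,T']}\big)d\widetilde K
+\big[F(c,M,\overline V)-F(c,M,W)-\eps\lambda Q\big]dt\le0 .
\]
So $\overline V$ is a supersolution, and $U(c,h)\le\overline V_0<W_0$. \qed

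\subsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}
Let $p^*$ be any maximizer of $H$ on $\Sigma$, and define
\[
\Psi_t:=\log u_t-\sum_ip^*_i\log(\kappa_iM^i_t)=(1-|p^*|)\log u_t-\sum_ip^*_i\log w^i_t .
\]
Since $u_t\ge k$ and $|w_t|\le1/\eps_0$, the function $\Psi$ is bounded below. By \eqref{ham},
\begin{equation}\label{lyap}
-\dot\Psi_t=(p^*-p_t)\cdot\rho_t=\big[\ub-H(p_t)\big]+\big[\cL(p^*,h_t)-\ub\big].
\end{equation}
The first bracket equals $k+S_t+\ub-u(M_t)$, which is nonnegative by \eqref{ubounds}. The second is
nonnegative because $\ub=H(p^*)$. Hence both are integrable on $\R_+$.

Both brackets are continuous functions of $p_t$, which is bounded and Lipschitz by \eqref{close}.
They are therefore uniformly continuous in $t$, and so tend to zero. As $h$ is bounded and
$h^\infty$ is the only minimizer of $\cL(p^*,\cdot)$, we get $h_t\to h^\infty$. This proves (i).

Next, $p_t\cdot\rho_t=H(p_t)-\alpha|h_t|\to b$, so that $\dot w^i_t/w^i_t\to b_i-b$. If $b_i<b$,
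then $w^i_t\to0$. Since $w$ is bounded, it follows that $\dot w^i_t\to0$ for every $i$. By
\eqref{close}, $p_t-w_t\to0$. Furthermore,
\begin{equation}\label{w0}
1-|w_t|=\frac{k+H(p_t)}{u_t},
\end{equation}
which is positive for large $t$. So every limit point of $w_t$ lies in $\Sigma$ and maximizes $H$
there.

If the maximizer is unique, then $w_t\to p^*$, and $p^*\ne0$ because $H(0)=0<\ub$. Together with
\eqref{w0}, this gives \eqref{shares}. If $b>0$, then $|p^*|=1$ and
$\Psi_t\to-\sum_ip^*_i\log p^*_i$. Integrating \eqref{lyap} yields \eqref{sumrule}. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{pf:convex}
{\bf Step 1: \eqref{C} is necessary.} If \eqref{C} fails, there is $m\in\cO$ with
$k+H(\fs(m))<0$. By \eqref{ubounds}, the function $l\mapsto\log u(e^lm)-\log S(m)-l$ is negative
for large $l$ and tends to zero as $l\to\infty$. No convex function has these two properties.

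\smallskip
\noindent{\bf Step 2: an identity.} Assume \eqref{C} from now on. Let $h$ and $\tilde h$ be optimal
from $m$ and $\tilde m$, and mark the quantities attached to $\tilde h$ by a tilde. We parametrize
each plan by its own clock, $z=\int_0^tu_sds$ for the first and $z=\int_0^t\tilde u_sds$ for the
second. Both clocks map $\R_+$ onto $\R_+$, with $t\le z/k$. All quantities in this step are
evaluated at a common value of $z$. Writing primes for $z$-derivatives, we get from \eqref{M} and
\eqref{odes}
\[
(\log u)'=1-\frac Lu,\qquad p'=p-w,\qquad(\log M)'=\frac\rho u,
\]
and likewise with tildes. Put $\xi:=\log\widetilde M-\log M$ and
$\Xi:=\log(\tilde u/u)-p\cdot\xi$. Then
\[
\Xi-\Xi'=\frac{\widetilde L+p\cdot\tilde\rho}{\tilde u}-\frac{L+p\cdot\rho}{u}
-\log\frac u{\tilde u}-w\cdot\xi .
\]
By \eqref{ham},
\[
L+p\cdot\rho=u,\qquad
\widetilde L+p\cdot\tilde\rho=u-S+\widetilde S+\cL(p,\tilde h)-H(p).
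\]
Introduce an extra weight $w^0:=1-|w|$, and the ratios $x_0:=u/\tilde u$ and
$x_i:=\tilde w^i/w^i=x_0e^{\xi^i}$ for $1\le i\le n$. Then
\[
\sum_{i=0}^nw^i=1,\qquad \sum_{i=0}^nw^ix_i=\frac{u-S+\widetilde S}{\tilde u},\qquad
\sum_{i=0}^nw^i\log x_i=\log\frac u{\tilde u}+w\cdot\xi .
\]
The logarithms of $M$, $\widetilde M$, $u$ and $\tilde u$ grow at most linearly in $t$, hence in
$z$. So $e^{-z}\Xi(z)\to0$. Integrating $e^{-z}(\Xi-\Xi')$ over $\R_+$, we arrive at
\begin{multline}\label{identity}
\log u(\tilde m)-\log u(m)-p_0\cdot(\log\tilde m-\log m)\\
=\int_0^\infty e^{-z}\bigg\{\sum_{i=0}^nw^i\,(x_i-1-\log x_i)
+\frac{\cL(p,\tilde h)-H(p)}{\tilde u}\bigg\}dz .
\end{multline}

\smallskip
\noindent{\bf Step 3: convexity and uniqueness.} Lemma~\ref{lem:bounds}, applied to the tails of
$h$, gives $w^0>0$. Hence every term on the right of \eqref{identity} is nonnegative. If the
integral vanishes, then $x_i\equiv1$ for all $i\ge0$ and $\tilde h\equiv\hat h(p)=h$, as functions
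of $z$. In that case $m=\tilde m$, the two clocks agree, and the two plans coincide.

Taking $\tilde m=m$ shows that the optimal plan is unique. Taking $\tilde m\ne m$ shows that
$y\mapsto\log u(e^y)$ has a strictly supporting hyperplane at every point, so it is strictly
convex.

By \eqref{identity} and \eqref{upper}, this function lies between two smooth functions that touch
it at $\log m$ with the same gradient $p_0$. It is therefore differentiable, and $C^1$ by
convexity, with $P(m)=p_0$. The same argument for the tails gives $p_t=P(M_t)$. Now (i) follows
from \eqref{average}, $|w|<1$ and \eqref{ham}.

The optimal hazards solve \eqref{loop} by Lemma~\ref{lem:FOC}. Conversely, let $M$ solve
\eqref{loop}, and put $h_t:=\hat h(P(M_t))$. By \eqref{HJB},
$\frac d{dt}\log u(M_t)=u(M_t)-L_t$. So the function $Y$ of Section~\ref{pf:ver} is constant, and
$h$ is optimal. This proves (ii).

Finally, convexity gives $(p_s-p_t)\cdot(\log M_s-\log M_t)\ge0$. Dividing by $(s-t)^2$ and letting
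$s\to t$, we find $\frac d{dt}H(p_t)=\dot p_t\cdot\rho_t\ge0$. By \eqref{ham}, this is (iii). \qed

\subsection{Proof of Theorem~\ref{thm:sync}}\label{pf:sync}
If $p^*_i>0$, then \eqref{KKT} gives $b=b_i=\rho_i(p^*_i)<\beta_i$. If $p^*_i=0$, then
$\beta_i=b_i\le b$. In both cases $p^*_i=q_i(b)$ and $b_i=\min\{\beta_i,b\}$. Thus
$q(b)=|p^*|\le1$, with equality if $b>0$. The function $q$ is nonincreasing, and strictly
decreasing where it is positive and finite, so \eqref{level} follows. Parts (i) and (iii) are now
consequences of Theorem~\ref{thm:limit}.

It remains to prove \eqref{gompertz}. Write $\fs_t:=\fs(M_t)$, which tends to $p^*$ by
\eqref{shares}. Call a function of $t$ {\it negligible} if it is $O(e^{-\eps t})$ for some
$\eps>0$. By (i), $t^{-1}\log S_t\to b>0$. So $p_t-\fs_t$ is negligible by \eqref{close}. For
$i\notin\cA$ we have $\beta_i<b$, so $\fs^i_t$ is negligible as well. Let
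\[
R_t:=\sum_{i\in\cA}p^*_i\log\frac{p^*_i}{\fs^i_t},\qquad
Q_t:=\sum_{i\in\cA}(\fs^i_t-p^*_i)^2 .
\]
Since $|\fs_t|=|p^*|=1$, Taylor's formula gives, for large $t$,
\begin{equation}\label{taylor}
C^{-1}Q_t\le R_t-\sum_{i\notin\cA}\fs^i_t\le CQ_t .
\end{equation}
For $i\in\cA$, the function $\rho_i$ is $C^1$ near $p^*_i$ with negative derivative, and
$\rho_i(p_i^*)=b$. Hence, for large $t$ and up to negligible terms,
\[
\dot R_t=\sum_{i=1}^n(\fs^i_t-p^*_i)\big(\rho_i(p^i_t)-b\big)
=\sum_{i\in\cA}(\fs^i_t-p^*_i)\big(\rho_i(\fs^i_t)-\rho_i(p^*_i)\big)\le-C^{-1}Q_t .
\]
By \eqref{taylor} and Gronwall's inequality, $R_t$ is negligible, and then so are $Q_t$ and
$\fs_t-p^*$. Consequently $\frac d{dt}\log S_t-b=\sum_i\fs^i_t(\rho_i(p^i_t)-b)$ is negligible.
This gives $S_t=Ae^{bt}(1+O(e^{-\eps t}))$ for some $A,\eps>0$. As $M^i_t=S_t\fs^i_t/\kappa_i$,
\eqref{gompertz} follows. \qed

\subsection{Proof of Theorem~\ref{thm:spill}}\label{pf:spill}
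Recall that $f$ is supermodular if $f(y\vee y')+f(y\wedge y')\ge f(y)+f(y')$. We use two standard
facts; see \cite{Topkis}.
\begin{itemize}
\item[(a)] Maximizing a supermodular function on a sublattice over some of its variables leaves a
supermodular function of the others.
\item[(b)] If $f$ is supermodular and nonincreasing, and $\Phi$ is convex and increasing, then
$\Phi\circ f$ is supermodular.
\end{itemize}

\noindent{\bf Step 1: $y\mapsto-\log u(e^y)$ is supermodular.} For $\eps>0$, define
$\phi_0\equiv\eps$ and
\[
\phi_{j+1}(y):=\eps+\max_{a\in[0,N_0]^n}e^{-\eps(k+S(e^y)+\alpha|a|)}\,
\phi_j\big(y+\eps(\beta-g(a))\big).
\]
By induction, $\phi_j$ and the maximum above are continuous and nonincreasing in $y$. Suppose that
$\log\phi_j$ is supermodular, and use $y':=y+\eps(\beta-g(a))$ as the choice variable. The feasible
pairs $(y,y')$ form a sublattice, because each $y_i-y_i'$ is confined to an interval. The term
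\[
-a_i=-g_i^{-1}\big(\beta_i+(y_i-y_i')/\eps\big)
\]
is a concave function of $y_i-y'_i$, hence supermodular. The term $S(e^y)$ is a sum of functions
of one coordinate. By (a), the logarithm of the maximum is supermodular. By (b) with
$\Phi(z)=\log(\eps+e^z)$, so is $\log\phi_{j+1}$.

Unwinding the recursion, $\phi_j(y)$ is the maximum of
\[
\eps\sum_{l=0}^j\exp\Big(-\eps\sum_{l'<l}L_{l'\eps}\Big)
\]
over plans $h\in\cH_{N_0}$ from $e^y$ that are constant on each interval $[l\eps,(l+1)\eps)$. Let
$\eps\to0$ with $j=\lceil\eps^{-2}\rceil$. The displayed sum then differs from $J(e^y,h)$ by
$o(1)$, uniformly in $h$. Indeed, $S_t$ and $D_t$ are uniformly Lipschitz on bounded intervals, and
both tails beyond time $T$ are $O(e^{-kT})$. The optimal plan is continuous and lies in
$\cH_{N_0}$, so it is approximated by such step plans. Hence $\phi_j(y)\to1/u(e^y)$, and
supermodularity passes to the limit.

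\smallskip
\noindent{\bf Step 2: weak comparison.} By Step 1, $P_i$ is nonincreasing in $m_j$ for $j\ne i$.
So the bounded continuous vector field $f_i(y):=\rho_i(P_i(e^y))$ of \eqref{loop} is nondecreasing
in $y_j$ for $j\ne i$. We follow Kamke's argument (see \cite{Smith}). Let $m\le\tilde m$, and let
$y^\eps$ be a solution of
\[
\dot y^\eps_i=f_i(y^\eps)+\eps,\qquad y^\eps_i(0)=\log\tilde m_i+\eps .
\]
At a first contact of $y^\eps$ with $\log M$, in coordinate $i$ say, the difference
$y^\eps_i-\log M^i$ would have derivative at least $\eps$, which is impossible. So
$y^\eps\ge\log M$. By the Arzel\`a-Ascoli theorem and uniqueness for \eqref{loop},
$y^\eps\to\log\widetilde M$ as $\eps\downarrow0$. Thus $M_t\le\widetilde M_t$ for all $t$.

\smallskip
\noindent{\bf Step 3: strictness.} We claim that
\begin{equation}\label{strict}
m\le\tilde m,\quad m\ne\tilde m,\quad m_i=\tilde m_i\qquad\Longrightarrow\qquad
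P_i(\tilde m)<P_i(m).
\end{equation}
The weak inequality holds by Step 1. Suppose that equality holds. Since $P$ has positive
components, $u(\tilde m)>u(m)$. By \eqref{odes},
\[
\frac d{dt}\big(\tilde p^i_t-p^i_t\big)\Big|_{t=0}=\big(u(\tilde m)-u(m)\big)P_i(m)>0 .
\]
So $\rho_i(\tilde p^i_t)<\rho_i(p^i_t)$, and then $\widetilde M^i_t<M^i_t$, for small $t>0$. This
contradicts Step 2 and proves \eqref{strict}. By strict convexity, $P_i$ is strictly increasing in
$m_i$. Part (i) follows.

For (ii), the pair $(M,p)$ solves the system
\[
\dot M^i=\rho_i(p^i)M^i,\qquad \dot p^i=\big(k+S(M)+H(p)\big)p^i-\kappa_iM^i,
\]
which is locally Lipschitz on $\cO\times\cO$. Since $p_t=P(M_t)$, backward uniqueness shows that
$M_t\ne\widetilde M_t$ for all $t$. Suppose that $M^i_t=\widetilde M^i_t$ for some $i$ and $t>0$.
By \eqref{strict}, $\log\widetilde M^i-\log M^i$ has a positive derivative at $t$. It is then
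negative just before $t$, which contradicts Step 2. \qed

\end{document}
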